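# On computing maximum likelihood mixing proportions to a fixed gradient tolerance in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider the maximum likelihood estimate of a mixing distribution from $n$ observations, with the support confined to $m$ given candidate points. For any tolerance $0<\Delta\le1$, a randomized algorithm is given whose output has gradient function at most $\Delta$ at every candidate, and hence total log-likelihood within $\Delta$ of the maximum. The expected number of real arithmetic operations is at most $nm\Delta^{-1/2}$ times a fixed power of $\log(nm/\Delta)$, up to an absolute constant. The bound holds for all $n$ and $m$ and for every matrix of component densities that has no zero row. For fixed $\Delta$ it is optimal apart from the logarithmic factor.

*Keywords*: Computational complexity; Constrained Newton method; Gradient function; Mixture models; Randomized algorithm; Sketching

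## 1. Introduction

Let $x_1,\dots,x_n$ be a sample from a mixture with component density $f(x;\theta)$, and let $\theta_1,\dots,\theta_m$, $m\ge2$, be candidate support points for the mixing distribution. They may form a grid, be the observations themselves or label completely specified densities of unrelated forms. With $A=(a_{ij})$, $a_{ij}=f(x_i;\theta_j)$, the log-likelihood of a probability vector $\pi$ is

$$l(\pi)=\sum_{i=1}^n\log (A\pi)_i. \tag{1}$$

A maximizer $\hat\pi$ is a non-parametric maximum likelihood estimate (NPMLE) on the candidate set. The gradient function has the values

$$d_j(\pi)=\sum_{i=1}^n\frac{a_{ij}}{(A\pi)_i}-n. \tag{2}$$

It is well known (Lindsay, 1995) that $\max_jd_j(\hat\pi)=0$ and that

$$l(\hat\pi)-l(\pi)\le\max_jd_j(\pi). \tag{3}$$

Algorithms are therefore usually stopped when $\max_jd_j(\pi)\le\Delta$. This asks for more than a log-likelihood error of $\Delta$, because near an interior maximum the left-hand side of inequality (3) is of second order and the right-hand side is of first order. The tolerance refers to the total log-likelihood, not to its average over the sample.

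Evaluating the likelihood once takes order $nm$ operations, an amount of work that we call a pass. We ask how many passes are needed to maximize it.

The constrained Newton method of Wang (2007) replaces the likelihood at each iteration by a least squares problem whose design matrix has the non-negative entries $a_{ij}/(A\pi)_i$. It is very fast in practice, as are the later second-order methods of Koenker and Mizera (2014), Kim *et al.* (2020) and Zhang *et al.* (2024). However, if the matrix has full rank and the support is large, a single Newton step by standard linear algebra costs order $\min(n,m)$ passes. Sketching helps when $n$ is far larger than $m$ (Pilanci and Wainwright, 2016), and it has led to nearly linear time algorithms for sufficiently tall linear programs (van den Brand *et al.*, 2020, 2021). Those algorithms retain a cost that is superquadratic in $m$.

Methods with cheap iterations have bounds that grow with $n$. The following all concern the log-likelihood error, and logarithmic factors are omitted.

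- The bound for the expectation–maximization (EM) algorithm is $n/\Delta$ passes (Iusem, 1992; Chu and Li, 2026).
- The vertex direction method has a bound of $n^2/\Delta$ iterations (Zhao and Freund, 2023).
- Criado *et al.* (2022) obtained $n/\Delta$ passes for the Lagrange dual of our problem.
- The stochastic method of Tsai *et al.* (2024) uses $m^2n^2/\Delta^2$ operations. They named acceleration and variance reduction as open directions.
- For a single least squares problem with non-negative data, the method of Diakonikolas *et al.* (2022) uses $(n/\Delta)^{1/2}$ passes at the corresponding relative accuracy $\Delta/n$.

Other guarantees exploit the form of a particular family, such as the normal or an exponential family (Polyanskiy and Sellke, 2025; Zhang, 2026).

We show that $\Delta^{-1/2}$ passes, times a power of $\log(nm/\Delta)$, suffice in expectation, even for the gradient stopping rule. The only assumption is that $A$ has no zero row. Thus the flatness of the likelihood, the size of the support and the ratio of $n$ to $m$ have no effect on the bound. We know of no earlier algorithm with a nearly linear bound for all $n$ and $m$. The result is theoretical, and the constants and the logarithmic power are not tuned for use.

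The starting point is Wang's regression formulation. Its $n$ rows can be compressed to about $\min(n,m)$ signed sums. The compressed matrix is no longer non-negative, but it inherits a balance property that allows an iteration to use about one sampled entry per column. A quadratic model cannot be trusted until every fitted density is roughly correct, so we also need an inexpensive way to reach that point. We obtain one by driving down the directional derivative towards $\hat\pi$, with observations sampled according to the size of their residuals.

Several tools are borrowed. Sampling matrix entries from the difference of two iterates follows Carmon *et al.* (2019, 2020), and the randomly refreshed anchor follows Alacaoglu and Malitsky (2022). The linear multiplicative update is that of Cesa-Bianchi *et al.* (2007). Combining an accurate gradient with a sketched Hessian is the idea of Pilanci and Wainwright (2016). Our starting value uses an averaging argument of Cohen *et al.* (2019).

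We write $\|\cdot\|$ for the Euclidean norm and $|B|$ for the matrix of absolute values of $B$. Scalar operations act on vectors elementwise, and '$z\propto$' means that $z$ is normalized to sum to 1. For probability vectors, $H(z)=\sum_jz_j\log z_j$ and $D(p,z)=\sum_jp_j\log(p_j/z_j)$. We put

$$k=\min(n,m),\qquad\lambda=\log(4nm/\Delta),\qquad\omega=1/(c_1\lambda),\qquad\delta=\exp(-c_2\lambda),$$

where first $c_1$ and then $c_2$ are chosen as sufficiently large absolute constants. The notation $\tilde O$ hides an absolute constant and a fixed power of $\lambda$. Arithmetic on real numbers, comparison, rounding, $\exp$, $\log$ and drawing a uniform variate each count as one operation.

Section 2 treats the least squares step and Section 3 gives the complete algorithm. Its convergence and cost are established in Section 4. Section 5 contains the lower bound. Two auxiliary lemmas are proved in Appendix A.

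## 2. Computing a penalized least squares step

Let $B$ have $K$ rows and at most $m+1$ columns, and let $\mu>0$. Our basic subproblem is to minimize

$$Q(z)=c^{\rm T}z+\tfrac12\|Bz-b\|^2+\mu H(z) \tag{4}$$

over probability vectors $z$. Denote the minimizer by $z^\circ$ and put $w^\circ=Bz^\circ-b$. Then $z^\circ=z(w^\circ)$, where $z(w)\propto\exp\{-(c+B^{\rm T}w)/\mu\}$.

We call $z$ a *$\delta$-solution* if it is the exact minimizer after each entry of $c$ has been changed by at most $\delta$. Expanding the perturbed objective about $z$ shows that, for every probability vector $p$,

$$Q(p)-Q(z)\ge\tfrac12\|B(p-z)\|^2+\mu D(p,z)-2\delta. \tag{5}$$

For $z=z^\circ$ this holds with $\delta=0$.

Suppose that the columns $B_j$ of $B$ satisfy $\|B_j\|_1\le C$. A *draw from column $j$* picks row $i$ with probability $|B_{ij}|/\|B_j\|_1$. It returns the vector $Y_j$ whose $i$th entry is $\|B_j\|_1\operatorname{sgn}(B_{ij})$ and whose other entries are 0. A zero column returns 0. Thus $E(Y_j)=B_j$. Once alias tables have been built, in $O(Km)$ operations, a draw takes constant time (Vose, 1991). This gives two unbiased estimates.

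The *forward estimate* of $B\eta$ averages $N$ independent copies of $\|\eta\|_1\operatorname{sgn}(\eta_j)Y_j$, where $j$ has probability $|\eta_j|/\|\eta\|_1$. It costs $O(m+K+N)$, and

$$E\|\widehat{B\eta}-B\eta\|^2\le C^2\|\eta\|_1^2/N. \tag{6}$$

The *backward estimate* of $B^{\rm T}w$ is $\hat g_j=Y_j^{\rm T}w$, with one draw from each column. It costs $O(m)$. For any fixed $p\ge0$,

$$\|\hat g\|_\infty\le C\|w\|_\infty,\qquad E\sum_jp_j\hat g_j^2\le C\sum_i(|B|p)_i\,w_i^2. \tag{7}$$

The second bound is small if the entries of $|B|p$ are of comparable size. The next lemma says that compression of a non-negative regression can retain this balance.

*Lemma 1.* Let $R$ be a non-negative matrix with $n$ rows and at most $m+1$ columns. Suppose that its column sums are at most $4n$ and that its column space contains $\mathbf 1$. In $\tilde O(nm)$ operations we can form a matrix $B$ with $K=\tilde O(k)$ rows and $\|B_j\|_1\le C$, where $n\le C=\tilde O(n)$, such that with probability at least $1-\delta$

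$$8\|R\eta\|^2\le\|B\eta\|^2\le72\|R\eta\|^2\qquad\text{for all }\eta, \tag{8}$$

$$\big\||B|z\big\|_\infty\le\tilde O(n/k+\|Rz-\mathbf 1\|)\qquad\text{for all probability vectors }z. \tag{9}$$

The algorithm for problem (4) takes as input a number $\Lambda\ge1$ that is meant to satisfy

$$\big\||B|z^\circ\big\|_\infty\le\Lambda C/K,\qquad\|w^\circ\|_\infty\le\Lambda\mu^{1/2}. \tag{10}$$

In all our calls, $B$ comes from lemma 1 and $\Lambda$ is a sufficiently large quantity of order $\tilde O(1)$.

*Algorithm 1* (penalized least squares). Put $\nu=1+4\Lambda C\mu^{-1/2}$ and $\alpha=1/\{\mu(\nu+\frac12)\}$. Start from $w'=\bar w=0$ and $z'=\bar z=z(0)$. Keep $B\bar z$ and $B^{\rm T}\bar w$ exactly, and repeat the following steps.

*Step 1*: find the probability vector $z$ that minimizes
$$(c+B^{\rm T}\bar w)^{\rm T}z+\mu\{H(z)+\nu D(z,z')+(\nu/K)D(z,\bar z)\}.$$

*Step 2*: let $\hat\zeta$ be $B\bar z$ plus the forward estimate of $B(z-\bar z)$ with $N=K$. Subject to $\|w\|_\infty\le\Lambda\mu^{1/2}$, find the $w$ that minimizes
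$$(b-\hat\zeta)^{\rm T}w+\tfrac12\{\|w\|^2+\nu\|w-w'\|^2+(\nu/K)\|w-\bar w\|^2\}.$$

*Step 3*: let $\hat g$ be the backward estimate of $B^{\rm T}(w-\bar w)$. Set $z'\propto z(1-\alpha\hat g)$ and $w'=w$.

*Step 4*: with probability $1/K$, replace $(\bar z,\bar w)$ by $(z,w)$.

The output is $z(w')$, after the number of iterations given in lemma 3. Steps 1 and 2 have closed forms, so an iteration has expected cost $O(K+m)$.

## 3. Maximum likelihood computation

It is convenient to allow vectors $\pi\ge0$ of any total mass and to put

$$l(\pi)=\sum_i\log(A\pi)_i-n(\mathbf 1^{\rm T}\pi-1).$$

This agrees with equation (1) on probability vectors and has gradient (2). Normalizing $\pi$ does not decrease it, so $\hat\pi$ is still a maximizer. Write $u=A\pi$ and $\hat u=A\hat\pi$, and define

$$\varepsilon(\pi)=l(\hat\pi)-l(\pi),\qquad V(\pi)=\nabla l(\pi)^{\rm T}(\hat\pi-\pi)=\sum_i\frac{\hat u_i}{u_i}+n\mathbf 1^{\rm T}\pi-2n. \tag{11}$$

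Progress will be measured by $W=V+\varepsilon$. Unlike $\varepsilon$ alone, it grows linearly in the ratios $\hat u_i/u_i$.

The computation proceeds in stages. A stage starts from $\pi$ and a number $\Gamma\le n$ that is meant to bound $W(\pi)$. Let $S_{ij}=a_{ij}/u_i$ be the design matrix of the constrained Newton method. Its column sums can be large, so we rescale the columns. Put $\sigma_j=n+\sum_iS_{ij}$ and, for a probability vector $z=(z_0,\dots,z_m)^{\rm T}$,

$$\pi(z)_j=\frac{4nz_j}{\sigma_j},\qquad R_{ij}=\frac{4nS_{ij}}{\sigma_j},\qquad c_j=\frac{4n^2}{\sigma_j},\qquad j=1,\dots,m.$$

Co-ordinate 0 is a slack, with $R_{i0}=c_0=0$. The column sums of $R$ and the entries of $c$ lie in $[0,4n]$. Also $Rz=A\pi(z)/u$ and $c^{\rm T}z=n\mathbf 1^{\rm T}\pi(z)$.

Let $z^0$ and $z^*$ satisfy $\pi(z^0)=\pi$ and $\pi(z^*)=\hat\pi$; lemma 4 shows that they exist. Then $Rz^0=\mathbf 1$, and we write $\zeta^*=Rz^*=\hat u/u$.

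A stage finds a vector $z$ and moves to $\pi^+=\{\pi+\pi(z)\}/2$. With $y(z)=2/(\mathbf 1+Rz)$ and $\chi(z)=\mathbf 1-y(z)$, define

$$F(z)=2l(\pi)-2l(\pi^+)=c^{\rm T}(z-z^0)+2\sum_i\log y_i(z), \tag{12}$$

$$I(z)=\nabla F(z)^{\rm T}(z-z^*)=c^{\rm T}(z-z^*)+\sum_i\{(1+\zeta_i^*)y_i(z)-2\}. \tag{13}$$

The function $F$ is convex, with gradient $\tilde c+R^{\rm T}\chi(z)$, where $\tilde c=c-R^{\rm T}\mathbf 1$. The aim of a stage is to make $I(z)$ small compared with $\Gamma$. When $\Gamma$ is large, sampling entries of $R$ is enough.

*Algorithm 2* (stage for $\Gamma\ge n/k$). Put $\alpha=\omega/n$, $\gamma=\omega^2\Gamma/n$ and $T=\lceil\lambda/(\omega\gamma)\rceil$. Let $z'_0$ be uniform, $\bar z_0=z^0$ and $v_0=\mathbf 1$. For $t=1,\dots,T$, do the following steps.

*Step 1*: set $z_t\propto z'_{t-1}\exp(-\alpha\tilde c)$ and $\bar z_t=(1-\gamma)\bar z_{t-1}+\gamma z_t$.

*Step 2*: let $\hat\zeta_t$ be the forward estimate of $Rz_t$ with $N=n$. Set $v_t=(1-\gamma)v_{t-1}+\gamma\hat\zeta_t$ and $\hat y_t=2/(\mathbf 1+v_t)$.

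*Step 3*: let $\hat g_t$ be the backward estimate of $R^{\rm T}(\mathbf 1-\hat y_t)$. Set $z'_t\propto z_t(1-\alpha\hat g_t)$.

The output is the mean of $\bar z_1,\dots,\bar z_T$.

For smaller $\Gamma$ we take about $1+\Gamma$ least squares steps. Exact gradients would then cost too much. Fortunately, only the part of the error in $\chi$ that lies in the column space of $R$ matters. Let $P$ be the orthogonal projection on that space.

*Lemma 2.* Let $1<\Gamma<n/m$. There is a sampler which, given a probability vector $z$, returns a sparse vector $\hat\chi$ such that, conditionally on $z$ and on all earlier queries and answers,

$$E(\hat\chi)=\chi(z),\qquad E\|P\{\hat\chi-\chi(z)\}\|^2\le\omega\{\Gamma+\|\chi(z)\|^2\}. \tag{14}$$

After $\tilde O(nm)$ operations of preparation, it can be implemented at expected cost $\tilde O[m^2\{1+\|\chi(z)\|^2/\Gamma\}]$ per query, including the formation of $R^{\rm T}\hat\chi$. Over $T$ adaptively chosen queries, the implementation fails with probability at most $T\delta$.

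*Algorithm 3* (stage for $\Gamma<n/k$). Put $\mu=\Gamma(1+\Gamma)$ and $T=\lceil\lambda(1+\Gamma)/\omega\rceil$. Form $B$ from $R$ by lemma 1. Let $z_1$ be the mixture of $z^0$ and the uniform vector with weights $1-\Gamma/n$ and $\Gamma/n$. For $t=1,\dots,T$, do the following steps.

*Step 1*: if $\Gamma\le1$, compute $\hat\chi_t=\chi(z_t)$ exactly. Otherwise obtain $\hat\chi_t$ from lemma 2.

*Step 2*: obtain $z_{t+1}$ by applying algorithm 1 to
$$(\tilde c+R^{\rm T}\hat\chi_t)^{\rm T}z+\tfrac12\|B(z-z_t)\|^2+\mu D(z,z_t).$$

The output is the mean of $z_1,\dots,z_T$.

The complete procedure ends with compressed constrained Newton steps that carry a small entropy penalty. These turn a small likelihood error into a small gradient function.

*Algorithm 4.* Put $\mu_0=\Delta/\{100(2+\log m)\}$ and $\Gamma_s=(3/4)^sn$. Let $J$ be the first index with $\Gamma_J\le\mu_0$.

*Step 1*: let $\pi$ be the mean of the first $\lceil\omega^{-1}\log m\rceil$ EM iterates, beginning with the uniform vector.

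*Step 2*: for $s=0,\dots,J-1$, run algorithm 2 or algorithm 3, as appropriate, with $\Gamma=\Gamma_s$, and replace $\pi$ by $\pi^+$.

*Step 3*: normalize $\pi$ to obtain $\pi_0$, and form $B$ from $S_{ij}=a_{ij}/(A\pi_0)_i$ by lemma 1. For $t=0,\dots,\lceil576\log(1/\delta)\rceil$, obtain $\pi_{t+1}$ by applying algorithm 1 to

$$Q_t(\pi)=-l(\pi_t)-\nabla l(\pi_t)^{\rm T}(\pi-\pi_t)+\tfrac12\|B(\pi-\pi_t)\|^2+\mu_0H(\pi). \tag{15}$$

*Step 4*: compute the gradient function of the last iterate exactly. If its maximum is at most $\Delta$, return this iterate. Otherwise start again.

An attempt is also abandoned and restarted if it meets an undefined operation or exceeds an operation budget of order $\tilde O(nm\Delta^{-1/2})$. The budget is specified in the proof of theorem 1.

## 4. Convergence and cost

*Assumption 1.* The entries of $A$ are finite and non-negative, and every row has a positive entry.

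This is in force throughout. We use twice the following property of the linear multiplicative update. If $\|\alpha g\|_\infty\le\frac12$ and $z'\propto z(1-\alpha g)$, then, for every probability vector $p$,

$$g^{\rm T}(z-p)\le\frac{D(p,z)-D(p,z')}{\alpha}+\alpha\sum_jp_jg_j^2. \tag{16}$$

Indeed, $D(p,z')-D(p,z)=\log(1-\alpha g^{\rm T}z)-\sum_jp_j\log(1-\alpha g_j)$, and $-t-t^2\le\log(1-t)\le-t$ for $|t|\le\frac12$. The last term of inequality (16) is weighted by $p$. This is why condition (10) is needed only at the solution and not at the iterates.

*Lemma 3.* Suppose that condition (10) holds and that $K$, $C$, $\Lambda$, $\mu$ and $1/\mu$ are at most $\exp\{O(\lambda)\}$. After $\tilde O(\nu+K)$ iterations, algorithm 1 returns a $\delta$-solution with probability at least $1-\delta$. If $B$ comes from lemma 1 and $\Lambda=\tilde O(1)$, the expected cost is $\tilde O(mk+nm\mu^{-1/2})$.

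*Proof.* Put

$$\mathcal D(z,w)=\mu D(z^\circ,z)+\tfrac12\|w-w^\circ\|^2,\qquad L(z,w)=c^{\rm T}z+\mu H(z)+w^{\rm T}(Bz-b)-\tfrac12\|w\|^2.$$

The pair $(z^\circ,w^\circ)$ is the saddlepoint of $L$, so $L(z,w^\circ)-L(z^\circ,w)\ge0$.

Consider one iteration. Let $z',w',\bar z,\bar w$ denote the values at its start and let $z''$ be the vector produced in step 3. Inequality (5), applied to step 1, gives

$$\begin{aligned}&(c+B^{\rm T}\bar w)^{\rm T}(z-z^\circ)+\mu\{H(z)-H(z^\circ)\}+\frac{\mu\nu}KD(z,\bar z)\\&\qquad\le\mu\Big\{\nu D(z^\circ,z')+\frac\nu KD(z^\circ,\bar z)-\Big(1+\nu+\frac\nu K\Big)D(z^\circ,z)\Big\}.\end{aligned}$$

By condition (10), $w^\circ$ is feasible in step 2. Strong convexity therefore gives

$$\begin{aligned}&(b-\hat\zeta)^{\rm T}(w-w^\circ)+\tfrac12(\|w\|^2-\|w^\circ\|^2)+\frac\nu2\|w-w'\|^2+\frac\nu{2K}\|w-\bar w\|^2\\&\qquad\le\tfrac12\Big\{\nu\|w'-w^\circ\|^2+\frac\nu K\|\bar w-w^\circ\|^2-\Big(1+\nu+\frac\nu K\Big)\|w-w^\circ\|^2\Big\}.\end{aligned}$$

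In step 3 we have $\|\alpha\hat g\|_\infty\le2C\Lambda\mu^{1/2}/(\mu\nu)\le\frac12$, so inequality (16) applies with $p=z^\circ$. Add the three inequalities and discard $L(z,w^\circ)-L(z^\circ,w)$. The result is

$$\Big(\nu+\frac12\Big)\mathcal D(z'',w)+\Big(\frac12+\frac\nu K\Big)\mathcal D(z,w)\le\nu\mathcal D(z',w')+\frac\nu K\mathcal D(\bar z,\bar w)+\rho_1+\rho_2, \tag{17}$$

where

$$\begin{aligned}\rho_1&=(\hat\zeta-Bz)^{\rm T}(w-w^\circ)-\frac\nu2\|w-w'\|^2-\frac{\mu\nu}KD(z,\bar z),\\ \rho_2&=\{B^{\rm T}(w-\bar w)-\hat g\}^{\rm T}(z-z^\circ)+\alpha\sum_jz_j^\circ\hat g_j^2-\frac\nu{2K}\|w-\bar w\|^2.\end{aligned}$$

Since $\hat\zeta$ is unbiased, $w^\circ$ may be replaced by $w'$ in the conditional mean of $\rho_1$. Completing the square, and using inequality (6) and Pinsker's inequality, we find

$$E(\rho_1)\le\frac{E\|\hat\zeta-Bz\|^2}{2\nu}-\frac{\mu\nu}KD(z,\bar z)\le\Big(\frac{C^2}{\nu K}-\frac{\mu\nu}K\Big)D(z,\bar z)\le0.$$

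By expressions (7) and (10),

$$E(\rho_2\mid w)\le\Big(\frac{\Lambda C^2}{\mu\nu K}-\frac\nu{2K}\Big)\|w-\bar w\|^2\le0.$$

Now let $\Psi=(\nu+\frac12)\mathcal D(z',w')+(\nu+\frac K2)\mathcal D(\bar z,\bar w)$. Inequality (17) and step 4 show that the conditional mean of its next value is at most

$$\Psi-\tfrac12\{\mathcal D(z',w')+\mathcal D(\bar z,\bar w)\}\le\Big(1-\frac1{2\nu+K}\Big)\Psi.$$

Initially $\Psi\le\exp\{O(\lambda)\}$, because $\mathcal D\{z(0),0\}\le2C\Lambda\mu^{1/2}+K\Lambda^2\mu/2$.

The output $z(w')$ satisfies the optimality condition of problem (4) when $c$ is replaced by $c+B^{\rm T}\{w'-Bz(w')+b\}$. Since $\|z(w')-z^\circ\|_1\le\|B^{\rm T}(w'-w^\circ)\|_\infty/\mu$, each entry of $c$ changes by at most $C(1+C^2/\mu)\|w'-w^\circ\|$. Markov's inequality now gives the first claim. The second follows from the cost per iteration. □

*Lemma 4.* If $W(\pi)\le\Gamma\le n$, then $z^0$ and $z^*$ exist, $I$ is convex and, for every probability vector $z$,

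$$\sum_{\zeta^*_i\le2}(\zeta_i^*-1)^2\le4\Gamma,\qquad\sum_{\zeta_i^*>2}\zeta_i^*\le8\Gamma, \tag{18}$$

$$I(z)\ge F(z)\ge\tfrac15\|\chi(z)\|^2-2\Gamma, \tag{19}$$

$$W(\pi^+)\le\tfrac12W(\pi)+I(z). \tag{20}$$

*Proof.* By equation (11), $\sum_i\zeta_i^*+n\mathbf 1^{\rm T}\pi\le3n$. Hence $\sigma^{\rm T}\pi=n\mathbf 1^{\rm T}\pi+n$ and $\sigma^{\rm T}\hat\pi=n+\sum_i\zeta_i^*$ are both at most $4n$, so $z^0$ and $z^*$ exist. Convexity of $I$ is clear from equation (13).

Let $\varphi(t)=t-1-\log t$, which is at least $(t-1)^2/\{2\max(1,t)\}$. We have $V-\varepsilon=\sum_i\varphi(\zeta_i^*)$. This gives inequalities (18), and also $\varepsilon\le W/2$.

It follows that $F\ge-2\varepsilon(\pi)\ge-\Gamma$ everywhere. Since $0<y_i\le2$, direct calculation gives

$$F(z)-2F\Big(\frac{z+z^0}2\Big)=-2\sum_i\log\Big\{1-\Big(\frac{1-y_i}{1+y_i}\Big)^2\Big\}\ge\frac29\|\chi(z)\|^2.$$

This proves the second part of inequality (19). The first holds because $I(z)\ge F(z)-F(z^*)$ and $F(z^*)\le0$.

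Finally, $A\pi^+=u/y$ and $c^{\rm T}z^*=n$. Therefore

$$V(\pi^+)=\sum_i\zeta_i^*y_i+\tfrac12c^{\rm T}(z+z^0)-2n,\qquad\varepsilon(\pi^+)=\varepsilon(\pi)+\tfrac12F(z).$$

Adding these gives $W(\pi^+)=\varepsilon(\pi)+I(z)-\sum_i\varphi(y_i)$, and inequality (20) follows. □

In the next two lemmas, the constants in $O(\omega\Gamma)$ do not depend on $c_1$ or $c_2$.

*Lemma 5.* If $W(\pi)\le\Gamma$ and $n/k\le\Gamma\le n$, algorithm 2 costs $\tilde O(nm)$ and its output satisfies $E\{I(z)\}\le O(\omega\Gamma)$.

*Proof.* There are $\tilde O(k)$ iterations of cost $O(n+m)$, which gives the cost.

Write $y_t=y(\bar z_t)$, $\chi_t=\mathbf 1-y_t$ and $X=T^{-1}\sum_tE\|\chi_t\|^2$. The tracking error

$$\xi_t=v_t-R\bar z_t=\sum_{r\le t}\gamma(1-\gamma)^{t-r}(\hat\zeta_r-Rz_r)$$

is a sum of martingale differences. Inequality (6) gives $E\|\hat\zeta_r-Rz_r\|^2\le16n$. Hence

$$E(\xi_t)=0,\qquad E\|\xi_t\|^2\le16\omega^2\Gamma,\qquad y_t-\hat y_t=\tfrac12y_t\hat y_t\xi_t. \tag{21}$$

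Let $\hat F_t$ and $\hat I_t$ be the right-hand sides of equations (12) and (13) at $\bar z_t$, with $\hat y_t$ in place of $y_t$. We first bound the mean of $\hat I_t$, using

$$\hat I_t=(c-R^{\rm T}\hat y_t)^{\rm T}(z_t-z^*)+\{c^{\rm T}(\bar z_t-z_t)+\hat y_t^{\rm T}(\hat\zeta_t-v_t)\}+\hat y_t^{\rm T}(Rz_t-\hat\zeta_t). \tag{22}$$

For the first term, step 1 gives $\alpha\tilde c^{\rm T}(z_t-z^*)\le D(z^*,z'_{t-1})-D(z^*,z_t)$. Inequality (16) applies to step 3 because $\|\alpha\hat g_t\|_\infty\le4\omega\le\frac12$. Summing, and using expressions (7), (18) and (21), we bound the expected average of this term by

$$\frac{\log(m+1)}{\alpha T}+\frac{4\omega}T\sum_tE\sum_i\zeta_i^*(1-\hat y_{ti})^2=O\{\omega(\Gamma+X)\}.$$

The second term of equation (22) equals

$$\frac{1-\gamma}\gamma\{c^{\rm T}(\bar z_{t-1}-\bar z_t)+\hat y_t^{\rm T}(v_t-v_{t-1})\}\le\frac{1-\gamma}\gamma(\hat F_{t-1}-\hat F_t),$$

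by concavity of the logarithm. Here $\hat F_0=0$ and $\hat F_T\ge F(\bar z_T)-\mathbf 1^{\rm T}\xi_T+\chi_T^{\rm T}\xi_T$. Expressions (19) and (21) then give $E(\hat F_T)\ge-3\Gamma$. The expected average of the second term is thus at most $3\Gamma/(\gamma T)\le3\omega\Gamma$.

In the third term, $\hat y_t$ is a $2\gamma$-Lipschitz function of the unbiased estimate $\hat\zeta_t$. The mean of this term is therefore at most $32\gamma n=32\omega^2\Gamma$.

It remains to pass from $\hat I_t$ to $I(\bar z_t)$. Suppressing $t$, we can write their difference as

$$\sum_i\xi_i+\sum_i\xi_i(y_i\hat y_i-1)+\frac12\sum_{\zeta^*_i\le2}\xi_iy_i\hat y_i(\zeta_i^*-1)+\sum_{\zeta_i^*>2}(y_i-\hat y_i)(\zeta_i^*-1). \tag{23}$$

The first sum has mean 0. The next two are $O\{\|\xi\|(\|\chi\|+\|\xi\|+\Gamma^{1/2})\}$, so their expected average is $O\{\omega(\Gamma+X)\}$.

For the last sum, fix $t$ and $i$. Each forward draw contributes to $v_{ti}$ an amount $Z\in[0,4\gamma]$, and the conditional means of these contributions add to at most $(R\bar z_t)_i$. With $\beta=1/(4\gamma^{1/2})$, we have conditionally

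$$E\exp\{\beta(Z-EZ)\}\le\exp(\beta^2EZ^2)\le\exp(\beta\gamma^{1/2}EZ).$$

Thus $U=\xi_{ti}-\gamma^{1/2}(R\bar z_t)_i$ satisfies $E\exp(\beta U)\le1$, and so $E\max(U,0)\le4\gamma^{1/2}$. By the last part of expression (21),

$$y_{ti}-\hat y_{ti}\le y_{ti}\max(\xi_{ti},0)\le2\gamma^{1/2}+2\max(U,0).$$

This has mean at most $10\gamma^{1/2}\le10\omega$. By inequality (18), the last sum in expression (23) has mean at most $80\omega\Gamma$.

Altogether, $\bar I=T^{-1}\sum_tE\{I(\bar z_t)\}$ is at most $O\{\omega(\Gamma+X)\}$. Inequality (19) gives $X\le5\bar I+10\Gamma$. Hence $\bar I\le O(\omega\Gamma)$ for small $\omega$, and convexity of $I$ finishes the proof. □

The subroutines of lemmas 1–3 can fail. We analyse a *repaired* run, in which each failure is corrected free of charge. The correction is a matrix satisfying inequalities (8) and (9), an answer from the exact sampler or the exact minimizer, as the case may be. The actual and repaired runs agree until the first repair.

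*Lemma 6.* Let $W(\pi)\le\Gamma$ and $\mu_0\le\Gamma<n/k$. The repaired run of algorithm 3 has expected cost $\tilde O\{nm(1+\Gamma^{-1/2})\}$, and its output satisfies $E\{I(z)\}\le O(\omega\Gamma)$. A repair occurs with probability at most $2\omega$.

*Proof.* Define

$$M_t=\tfrac12\|B(z^*-z_t)\|^2+\mu D(z^*,z_t),\qquad\Upsilon_t=M_t+F(z_t)+2\Gamma.$$

By inequality (19), $\Upsilon_t\ge M_t\ge0$. The choice of $z_1$ gives $\|Rz_1-\mathbf 1\|\le5\Gamma$, $F(z_1)\le16\Gamma$ and $D(z^*,z_1)=O(\lambda)$. Inequalities (18) give $\|\zeta^*-\mathbf 1\|^2=O(\mu)$. Hence $\Upsilon_1=O(\lambda\mu)$.

Put $\eta=z_{t+1}-z_t$ and $\xi=\hat\chi_t-\chi(z_t)$. Inequalities (5) and (8) give

$$\{\nabla F(z_t)+R^{\rm T}\xi\}^{\rm T}(z_t-z^*+\eta)\le M_t-M_{t+1}-4\|R\eta\|^2+2\delta.$$

The Hessian of $F$ is at most $2R^{\rm T}R$, so

$$-\nabla F(z_t)^{\rm T}\eta\le F(z_t)-F(z_{t+1})+\|R\eta\|^2.$$

Moreover, $-\xi^{\rm T}R\eta\le\frac14\|P\xi\|^2+\|R\eta\|^2$, and $\xi^{\rm T}R(z_t-z^*)$ has conditional mean 0. Let $E_t$ denote expectation given $B$ and the trajectory up to $z_t$. Using expressions (14) and (19), and $2\delta\le\omega\Gamma/4$, we obtain

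$$(1-\tfrac54\omega)I(z_t)+E_t(\Upsilon_{t+1})\le\Upsilon_t+3\omega\Gamma. \tag{24}$$

Since $\Upsilon_1/T=O(\omega\Gamma)$, summation and convexity prove the claim about the output. They also show, through inequality (19), that $T^{-1}\sum_tE\|\chi(z_t)\|^2=O(\Gamma)$.

The gradients therefore cost $\tilde O(\Gamma m^2)=\tilde O(nm)$ in expectation if $\Gamma>1$. If $\Gamma\le1$ they cost $O(Tnm)=\tilde O(nm)$. Since $1+\Gamma\le2n/k$, the calls of algorithm 1 cost

$$\tilde O\{(1+\Gamma)(mk+nm\mu^{-1/2})\}=\tilde O\{nm(1+\Gamma^{-1/2})\}.$$

We must still check condition (10). By inequalities (19) and (24), $\Upsilon_t+3\Gamma(T+1-t)$ is a non-negative supermartingale with initial value $O(\lambda\mu/\omega)$. By the maximal inequality, with probability at least $1-\omega$,

$$\max_{t\le T+1}\|B(z_t-z^*)\|=\tilde O(\mu^{1/2}).$$

The exact minimizer $z^\circ$ in call $t$ satisfies $\|B(z^\circ-z_{t+1})\|^2\le4\delta$, by inequality (5). On the event above, it follows that

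$$\|w^\circ\|=\|B(z^\circ-z_t)\|=\tilde O(\mu^{1/2}),\qquad\|Rz^\circ-\mathbf 1\|=\tilde O(\mu^{1/2})=\tilde O(n/k).$$

Together with inequality (9), this gives condition (10) in every call, with $\Lambda=\tilde O(1)$.

Whether condition (10) holds is determined before a call begins. By lemmas 1–3, the probability of any repair is thus at most $\omega+(2T+1)\delta\le2\omega$. □

*Lemma 7.* If $\varepsilon(\pi_0)\le\mu_0$, the repaired run of step 3 of algorithm 4 ends with $\max_jd_j\le\Delta$. Its expected cost is $\tilde O(nm\Delta^{-1/2})$, and a repair occurs with probability at most $\omega$.

*Proof.* Let $\Phi=-l+\mu_0H$ have minimizer $\tilde\pi$ over probability vectors. Let $\mathcal P$ be the convex set of probability vectors with $\Phi(\pi)\le\Phi(\pi_0)+\mu_0$.

For any probability vector, $\max_jd_j(\hat\pi)=0$ implies $\sum_i(A\pi)_i/\hat u_i\le n$. Hence

$$\sum_i\varphi\{(A\pi)_i/\hat u_i\}\le\varepsilon(\pi). \tag{25}$$

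On $\mathcal P$ we have $\varepsilon\le\mu_0(2+\log m)\le0.01$, so every ratio $(A\pi)_i/\hat u_i$ lies in $[0.86,1.15]$. Consequently the column sums of $S$ are at most $2n$, and the entries of $S\pi$ lie in $[0.7,1.4]$ on $\mathcal P$. The Hessian of $-l$ is at least $\frac12S^{\rm T}S$ there, and so

$$\tfrac14\|S(\pi-\tilde\pi)\|^2\le\Phi(\pi)-\Phi(\tilde\pi)\le\mu_0(2+\log m),\qquad\pi\in\mathcal P. \tag{26}$$

Suppose that $\pi_t\in\mathcal P$. Taylor's theorem and inequality (8) give $\Phi(\pi)\le Q_t(\pi)$ whenever $S\pi\ge\frac12$. We claim that every probability vector with $Q_t(\pi)\le\Phi(\pi_0)+\mu_0$ belongs to $\mathcal P$. By convexity, the same bound on $Q_t$ holds along the segment from $\pi_t$ to $\pi$. A first point of the segment at which an entry of $S\pi$ equals $\frac12$ would therefore lie in $\mathcal P$, which is impossible. So $S\pi\ge\frac12$ on the whole segment, and the claim follows.

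Write $\eta_t=\pi_{t+1}-\pi_t$. Induction with inequality (5) now gives

$$\Phi(\pi_{t+1})\le Q_t(\pi_{t+1})\le\Phi(\pi_t)-\tfrac12\|B\eta_t\|^2+2\delta. \tag{27}$$

The accumulated terms $2\delta$ stay below $\mu_0$, so all iterates and all exact minimizers lie in $\mathcal P$. Inequalities (8), (9) and (26), with $S\pi_0=\mathbf 1$, then give condition (10) with $\Lambda=\tilde O(1)$. The claims about cost and repair follow from lemmas 1 and 3.

By concavity of $l$, $Q_t(p)\le\Phi(p)+36\|S(p-\pi_t)\|^2$. Take $p=\pi_t+(\tilde\pi-\pi_t)/288$ in inequality (5) and use inequality (26). We obtain

$$\Phi(\pi_{t+1})-\Phi(\tilde\pi)\le\big(1-\tfrac1{576}\big)\{\Phi(\pi_t)-\Phi(\tilde\pi)\}+2\delta.$$

At the last value of $t$, therefore, $\Phi(\pi_t)-\Phi(\tilde\pi)=O(\delta)$. Inequality (27) then gives $\|B\eta_t\|=O(\delta^{1/2})$. Hence the entries of both $B^{\rm T}B\eta_t$ and $\nabla l(\pi_{t+1})-\nabla l(\pi_t)$ are $O(C\delta^{1/2})$.

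The optimality condition for the $\delta$-solution $\pi=\pi_{t+1}$ now reads

$$d_j(\pi)=\mu_0\log\pi_j+a+O(C\delta^{1/2}),\qquad j=1,\dots,m,$$

for some number $a$. Since $\sum_j\pi_jd_j(\pi)=0$, we have $a\le\mu_0\log m+O(C\delta^{1/2})$. Thus $\max_jd_j(\pi)\le\mu_0\log m+O(C\delta^{1/2})\le\Delta$. □

*Theorem 1.* Under assumption 1, for all $n\ge1$, $m\ge2$ and $0<\Delta\le1$, algorithm 4 terminates almost surely and returns a probability vector $\pi$ with

$$l(\hat\pi)-l(\pi)\le\max_{1\le j\le m}d_j(\pi)\le\Delta.$$

Its expected number of operations is $O[nm\Delta^{-1/2}\{\log(4nm/\Delta)\}^{q}]$, where $q$ and the implied constant are absolute.

*Proof.* Any output is correct because of step 4. It is enough to show that an attempt succeeds within its budget with probability at least $\frac12$.

An EM iteration multiplies $\pi_j$ by $1+d_j(\pi)/n$. For a non-zero column this factor is log-convex in $\pi$, being a sum of log-convex functions. Its product over the iterations of step 1 is at most $m$. Its value at the mean of the iterates is therefore at most $\exp(\omega)$. Hence step 1 ends with $\max_jd_j\le2\omega n$, and so with $W\le2V\le4\omega n$.

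Let $W_s$ be the value of $W$ after $s$ stages of the repaired run, and let $\mathcal A_s$ be the event that $W_r\le\Gamma_r$ for all $r<s$. Let $c_3\ge1$ bound the constants in $O(\omega\Gamma)$ in lemmas 5 and 6. Inequality (20) gives

$$E(W_{s+1};\mathcal A_{s+1})\le\tfrac12E(W_s;\mathcal A_s)+c_3\omega\Gamma_s.$$

By induction, $E(W_s;\mathcal A_s)\le4c_3\omega\Gamma_s$. Markov's inequality shows that $W_s>\Gamma_s$ for some $s\le J$ with probability at most $4c_3\omega(J+1)$.

Stop the repaired run if that happens. Otherwise $\varepsilon(\pi_0)\le W_J\le\mu_0$ and lemma 7 applies. The stopped run needs a repair with probability at most $(2J+1)\omega$. Since $J=O(\lambda)$, these two probabilities add to at most $\frac14$ when $c_1$ is large.

By lemmas 5–7, the expected cost of the stopped run is bounded by a quantity of order $\tilde O(nm\Delta^{-1/2})$. Take four times this quantity as the budget. It is exceeded with probability at most $\frac14$, so an attempt succeeds with probability at least $\frac12$. □

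## 5. Optimality and scope

The dependence on $n$ and $m$ in theorem 1 cannot be improved beyond the logarithmic factor, even if only the log-likelihood error is to be controlled.

*Theorem 2.* Consider an algorithm, possibly randomized, that accesses $A$ by reading its entries. Suppose that, for every $n\times m$ matrix satisfying assumption 1, it returns with probability at least $\frac23$ a probability vector with $l(\hat\pi)-l(\pi)\le1$. Then, on some such matrix, it reads at least $n(m-46)/3$ entries in expectation.

*Proof.* Let $A^0$ have first column $\mathbf 1$ and all other columns 0. A correct output for $A^0$ has $n\log\pi_1\ge-1$, and hence $1-\pi_1\le1/n$.

For $j\ge2$, let $A^{ij}$ be $A^0$ with entry $(i,j)$ changed to $M=2e^2n$. Masses $1-1/n$ and $1/n$ on columns 1 and $j$ give log-likelihood at least $\log(M/n)-1=1+\log2$. Every probability vector has log-likelihood at most $\log(1+M\pi_j)$. A correct output for $A^{ij}$ therefore has $\pi_j\ge1/M$. An output that is correct for $A^0$ satisfies this for fewer than 15 indices $j\ge2$.

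Run the algorithm on $A^0$ and on $A^{ij}$ with the same random numbers. Both runs are correct with probability at least $\frac13$. In that case either entry $(i,j)$ is read in the run on $A^0$, or the outputs coincide and $j$ is one of the exceptional indices. Summing over $i$ and $j$ shows that the expected number of entries read from $A^0$ is at least $n(m-1)/3-15n$. □

Theorem 1 also controls the individual fitted densities. By inequality (25), every $(A\pi)_i$ has relative error $O(\Delta^{1/2})$ with respect to its maximum likelihood value. No such statement is possible for $\pi$ itself, since $\hat\pi$ need not be unique.

A continuous parameter space is covered through discretization. Suppose that for each $\theta$ there is a probability vector $p$ with $f(x_i;\theta)\le(1+\Delta/n)(Ap)_i$ for all $i$. Then the gradient function of the output is at most $(1+\Delta/n)(n+\Delta)-n\le3\Delta$ on the whole space. The cost depends on the number of candidates that this requires, and theorem 2 does not exclude faster methods for particular families.

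We do not know whether the factor $\Delta^{-1/2}$ can be reduced while the cost remains nearly linear in $nm$. We have not studied rounding errors or numerical performance.

## Appendix A: Compression and row sampling

### A.1. Proof of lemma 1

If $n\le m$, take $B=8^{1/2}R$. All the claims are then immediate.

If $n>m$, we use a sparse subspace embedding (Clarkson and Woodruff, 2013). Let $\Pi$ be a $K\times n$ matrix with independent columns. Each column has $r$ non-zero entries, in uniformly chosen positions, equal to $\pm r^{-1/2}$ with independent random signs.

Nelson and Nguyên (2013) proved that there are choices of $r$ and $K\ge m+1$, with $r$ and $K/(m+1)$ bounded by fixed powers of $\log(m/\delta)$ up to constants, that have the following property. For any fixed subspace of dimension at most $m+1$, with probability at least $1-\delta/2$,

$$\tfrac12\|v\|\le\|\Pi v\|\le\tfrac32\|v\|\qquad\text{for all }v\text{ in the subspace}.$$

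Put $B=32^{1/2}\Pi R$. This costs $O(rnm+Km)=\tilde O(nm)$ and gives inequality (8). We may take $C=4n(32r)^{1/2}$.

Fix a row of $\Pi$ and let $\iota\in\{0,1\}^n$ indicate its non-zero entries. These indicators are independent, with mean $r/K$. The corresponding entry of $|B|z$ is at most $32^{1/2}\iota^{\rm T}Rz$. Let $P$ project on the column space of $R$. This space contains $v=Rz-\mathbf 1$, and $\mathbf 1^{\rm T}v\le4n$. Hence

$$\iota^{\rm T}Rz\le\iota^{\rm T}\mathbf 1+4nr/K+\|P(\iota-E\iota)\|\,\|v\|.$$

Chernoff's bound gives $\iota^{\rm T}\mathbf 1=\tilde O(n/m)$, except with probability $\delta/(4K)$.

The quantity $\|P(\iota-E\iota)\|$ has mean square at most $(r/K)\operatorname{tr}(P)\le r$. It is a convex 1-Lipschitz function of independent variables in $[0,1]$. It therefore exceeds its mean by $t$ with probability at most $\exp(-t^2/2)$ (Boucheron *et al.* (2013), theorem 6.10). So it is $\tilde O(1)$, except with probability $\delta/(4K)$.

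Neither event involves $z$. A union bound over the rows proves inequality (9). □

### A.2. Proof of lemma 2

Column 0 of $R$ vanishes, so $\sum_iP_{ii}\le m$.

*Case 1: $n\ge m^2$.* We sample by leverage, computed as in Drineas *et al.* (2012). Let $R_{i\cdot}$ denote row $i$ of $R$, and take $B$ from lemma 1 with $\delta/2$ in place of $\delta$. By inequality (8), $P_{ii}$ is within a constant factor of $\|B(B^{\rm T}B)^+R_{i\cdot}^{\rm T}\|^2$.

Multiplication on the left by a Gaussian matrix with $O\{\log(n/\delta)\}$ rows estimates all these norms within a constant factor, except with probability $\delta/2$. We thus obtain numbers $h_i\ge P_{ii}$ with $\sum_ih_i=O(m)$, in $\tilde O(nm+m^3)=\tilde O(nm)$ operations.

For a query, draw $N=\lceil\omega^{-1}\sum_ih_i\rceil$ rows independently with probabilities $p_i\propto h_i$. Add $\chi_i/(Np_i)$ to $\hat\chi_i$ whenever row $i$ is drawn. The estimate is unbiased, costs $O(Nm)=\tilde O(m^2)$ and satisfies

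$$E\|P(\hat\chi-\chi)\|^2\le\frac1N\sum_i\frac{P_{ii}\chi_i^2}{p_i}\le\omega\|\chi\|^2.$$

*Case 2: $n<m^2$.* Here $\Gamma<m$, so $\tau=m/(\omega\Gamma)\ge1$. Let $v=R(z-z^0)$ be the residual. Then $v_i\ge-1$ and $\chi_i=v_i/(2+v_i)$, whence

$$\chi_i^2\le v_i^2,\qquad\sum_i\min(1,\tau v_i^2)\le9\tau\|\chi\|^2. \tag{28}$$

The exact sampler selects rows independently with probabilities $p_i=1-\exp(-\tau v_i^2)$. It sets $\hat\chi_i=\chi_i/p_i$ on selected rows and $\hat\chi_i=0$ elsewhere. Each entry is unbiased, with variance at most $1/\tau$ by expression (28). Independence gives $E\|P(\hat\chi-\chi)\|^2\le m/\tau=\omega\Gamma$. No leverages need to be known.

To select the rows without computing all of $v$, we use a tree of norm estimates, a device also used by van den Brand *et al.* (2021). Pad $R$ with zero rows and place its rows at the leaves of a complete binary tree of height $h=\lceil\log_2n\rceil$. Let $G$ have $N=O\{h^2\log(n/\delta)\}$ rows, one column for each leaf and independent normal entries of mean 0 and variance $1/N$. At every node $a$, store $\sum_{i\in a}G_iR_{i\cdot}$, where the sum is over the leaves below $a$. This takes $O(Nnm)$ operations.

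For a query, $\hat e_a=\|\sum_{i\in a}G_iv_i\|^2$ can then be evaluated in $O(Nm)$ operations. It estimates $e_a=\sum_{i\in a}v_i^2$. If $z$ is independent of $G$, the $\chi^2$ tail bound shows that, with probability at least $1-\delta$,

$$|\hat e_a-e_a|\le\frac{e_a}{2h+2}\qquad\text{at all nodes }a. \tag{29}$$

Put $\kappa_a=2(1+h_a)\tau\hat e_a$, where $h_a$ is the height of $a$. Under condition (29), $\kappa_a$ is at least the sum of the values at the two children of $a$. At a leaf $i$, we have $\kappa_i\ge\tau v_i^2$.

Starting at the root, replace every internal node that has $\kappa_a>1$ by its children, until no such node remains. The remaining nodes partition the rows.

- At a remaining leaf, compute $v_i$ and select the row with probability $p_i$.
- At a remaining internal node $a$, release a Poisson number of particles with mean $\kappa_a$.

A particle at a node $a$ moves to its child $a'$ with probability $\kappa_{a'}/\kappa_a$, and dies with the probability left over. On reaching leaf $i$, it survives with probability $\tau v_i^2/\kappa_i$, where $v_i$ is computed exactly. Row $i$ is selected if a particle survives there. The numbers of survivors are independent Poisson variables with means $\tau v_i^2$. Thus, under condition (29), the selection has exactly the required law.

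The number of nodes that are split at any one height is at most $\sum_a\min(1,\kappa_a)$, summed over the nodes of that height. By expression (28), this is $O(h\tau\|\chi\|^2)$. Each remaining node releases at most one particle on average, and a particle visits $O(h)$ nodes. The expected cost is therefore $\tilde O\{m(1+\tau\|\chi\|^2)\}$, as required.

Finally, consider adaptive queries. Use the exact sampler whenever condition (29) fails. Every answer then has the same conditional law, whatever the value of $G$. By induction, the sequence of queries and answers is independent of $G$. Condition (29) therefore fails at one or more of $T$ queries with probability at most $T\delta$. □
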